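# Order-Preserving Methods of Multipliers for Faithfully Convex Sum-Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smoothing methods of multipliers, with exact inner minimization, for sum-max problems with faithfully convex (for instance, analytic convex) data and a nonempty bounded solution set. Inequality constraints are allowed. We show that convergence follows from the *order* of the multiplier updates alone. Suppose that each multiplier moves in the direction of its residual, that larger residuals receive larger relative changes by a uniform margin, and that the iterates are bounded. Then the primal iterates converge without averaging to one distinguished solution, and all accumulation points of the multipliers are optimal.

No proximal distance or kernel inequality is needed, and the smoothing function may change at every iteration. Boundedness is automatic for $l_1$ approximation, truss design, and strictly feasible linear and convex quadratic programs. If the smoothing parameters of different terms may vary independently within any fixed factor, convergence can fail on a problem in one variable. We also prove primal convergence of the quadratic-logarithmic method with a fixed parameter and bounds on the relative change of the multipliers, for problems without constraints.

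## 1 Introduction

The subject of this article is the problem

$$\min_{x\in\mathbb R^n}\Big\{F(x)=f(x)+\sum_{i=1}^m\max[\alpha_ih_i(x),\ \beta_ih_i(x)]\Big\},\tag{1}$$

where $f,h_i$ are differentiable convex functions on $\mathbb R^n$, $-\infty<\alpha_i<\beta_i\le+\infty$, and $\alpha_i\ge0$ unless $h_i$ is affine. A term with $\beta_i=+\infty$ stands for $\alpha_ih_i(x)$ together with the constraint $h_i(x)\le0$. Throughout, the solution set $X^*$ is nonempty and bounded, and $F^*$ is the optimal value.

A convex function is *faithfully convex* [16] if, whenever it is affine on a segment, it is affine on the line through that segment. Analytic convex functions and strictly convex functions have this property. We call (1) faithfully convex if $f$ and all $h_i$ are.

**Methods of multipliers** Zibulevsky [20] replaces each max-term by a smooth function whose slope at the origin is a multiplier; see [5] for earlier smoothings with multipliers. The method in [20] is defined for a general class of smoothing functions but analysed for only one, and the conclusion concerns accumulation points of the multipliers. This leaves three questions. Which smoothing functions give a convergent method? Do the primal iterates converge? What is the effect of the bounds that the implementation imposes on the relative change of the multipliers?

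The first two questions also arise for constraints, where the multiplier is multiplied by $w(ch_i(x))$ for an increasing function $w$. The global theory views this update as a dual proximal step. It requires $w$ to be the exponential, or to compare favourably with it, for example $w(t)\ge e^{w'(0)t}$ [10, 13, 18]. Alternatively, the penalty parameters are tied to the multipliers [1, 4].

Even for the exponential method and its Bregman relatives, the general primal results concern averages of the iterates [9, 11, 18, 19]. For linear programs, convergence without averaging was proved for the modified barrier method by Powell [14], and for a family of Bregman methods in [8]. To our knowledge, for an arbitrary $w$ even convergence of the dual values to the optimum has not been established on linear programs.

In this article we work directly with the relative changes of the multipliers, and prove three results.

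1. On a faithfully convex problem, every bounded trajectory whose relative changes are ordered like the residuals, by a uniform margin, converges in $x$ to the same solution. Its dual accumulation points are optimal (Theorem 1). This covers every continuous strictly increasing $w$ when the parameter stays in a compact subset of $(0,\infty)$. For the exponential, modified barrier and quadratic-logarithmic updates it covers every parameter sequence bounded away from zero.
2. Perturbing the order by an arbitrarily small fixed factor can make exponential smoothing converge to non-optimal multipliers (Theorem 2).
3. When all $\beta_i$ are finite, the method of [20] with a fixed parameter and bounded relative changes has only optimal accumulation points. On faithfully convex problems its primal iterates converge (Theorem 3).

The limit in Theorem 1 is the centroid known from exponential penalty trajectories [7]. Faithful convexity and nested minimization have been used for such trajectories in [6, 12], and our use of a finite set of critical values follows a standard argument in dynamics [2]. The new ingredient is a family of Lyapunov functions, one for each *rank* in the list of multipliers sorted by their distance to the bounds.

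## 2 Smoothing Functions and Relative Changes of Multipliers

The Lagrangian and the dual function are

$$L(x,u)=f(x)+\sum_iu_ih_i(x),\qquad G(u)=\inf_xL(x,u),\qquad \alpha_i\le u_i\le\beta_i .$$

Clearly $G(u)\le L(x,u)\le F(x)$. We call $u$ optimal if $G(u)=F^*$.

A smoothing function $\varphi(t;\mu)$ for term $i$ is differentiable and strictly convex in $t$. Its derivative $\varphi'$ in $t$ takes values in $(\alpha_i,\beta_i)$, and $\varphi'(0;\mu)=\mu$. Starting inside the box, the method of multipliers computes

$$x^{k}\in\arg\min_x\Big\{f(x)+\sum_i\varphi_{ik}(h_i(x);u_i^{k-1})\Big\},\qquad u_i^{k}=\varphi_{ik}'(h_i(x^{k});u_i^{k-1}).\tag{2}$$

Then $\nabla_xL(x^k,u^k)=0$, so

$$\alpha_i<u_i^k<\beta_i,\qquad x^k\in\arg\min_xL(x,u^k),\qquad k\ge1.\tag{3}$$

Any sequence satisfying (3) will be called a *trajectory*.

Put $\varepsilon_i^k=1$ if $u_i^k$ is at least as close to $\alpha_i$ as to $\beta_i$, and $\varepsilon_i^k=-1$ otherwise. Define the *weight*, the *residual* and the *relative change* of term $i$ by

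$$y_i^k=\min(u_i^k-\alpha_i,\ \beta_i-u_i^k),\qquad t_i^k=\varepsilon_i^kh_i(x^k),\qquad r_i^k=y_i^k/y_i^{k-1}.$$

Add a reference index $0$, with $t_0^k=0$ and $r_0^k=1$. A trajectory is *order-preserving* if it has the following two properties:

**(O1)** $u_i^k-u_i^{k-1}$ and $h_i(x^k)$ have the same sign, for $i=1,\dots,m$;

**(O2)** for $i,j\in\{0,\dots,m\}$ and along any subsequence, $\liminf(t_i^k-t_j^k)>0$ implies $\liminf r_i^k/r_j^k>1$.

Every sequence (2) satisfies (O1). To give examples of (O2), put $\ell_i(u)=\log(u-\alpha_i)$ if $\beta_i=\infty$, and $\ell_i(u)=\log\frac{u-\alpha_i}{\beta_i-u}$ otherwise.

**Proposition 1** *A bounded trajectory is order-preserving in each of the following cases.*

*(a) The update is*

$$\ell_i(u_i^k)=\ell_i(u_i^{k-1})+a_k(h_i(x^k)),\tag{4}$$

*where $a_k(0)=0$, the functions $a_k$ are odd on $\mathbb R$ if some $\beta_i$ is finite, and for all $R,\eta>0$*

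$$\inf\{a_k(t)-a_k(s):\ k\ge1,\ s,t\in[-R,R]\cap\operatorname{dom}a_k,\ t-s\ge\eta\}>0.\tag{5}$$

*(b) The update is (2), all $\beta_i$ are finite, $\varphi_{ik}=\varphi_i$, the derivatives $\varphi_i'(t;\mu)$ are jointly continuous, and*

$$\lim_{\mu\downarrow\alpha_i}\frac{\varphi_i'(t;\mu)-\alpha_i}{\mu-\alpha_i}=\lim_{\mu\uparrow\beta_i}\frac{\beta_i-\varphi_i'(-t;\mu)}{\beta_i-\mu}=w(t)\tag{6}$$

*locally uniformly in $t$, for one positive strictly increasing function $w$.*

The proof is in Appendix B.

With $\alpha_i=0$, $\beta_i=\infty$ and $a_k(t)=\log w(c_kt)$, case (a) is the *nonlinear rescaling* update

$$u_i^k=u_i^{k-1}\,w(c_kh_i(x^k)).\tag{7}$$

Here $w$ is positive, continuous and strictly increasing on an interval $(-\infty,b)$ with $0<b\le\infty$, and $w(0)=1$. By compactness, (5) holds for every such $w$ if $0<\inf c_k\le\sup c_k<\infty$.

The upper bound on $c_k$ is unnecessary if

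$$(\log w)'(t)\ge\frac{\kappa}{1+|t|}\quad\text{for some }\kappa>0,\tag{8}$$

because the differences in (5) are then at least $\kappa c_k\eta/(1+c_kR)$. Condition (8) holds for $e^t$, for the modified barrier update $1/(1-t)$, and for the quadratic-logarithmic update

$$w_{\rm ql}(t)=1+t\quad(t\ge-\tfrac12),\qquad w_{\rm ql}(t)=-1/(4t)\quad(t<-\tfrac12).$$

For finite $\beta_i$, the choice $a_k(t)=c_kt$ gives exponential smoothing. An example of case (b) appears in Section 4.

## 3 Convergence of Order-Preserving Methods

A *centroid* of $X^*$ is a solution at which the vector $(|h_1(x)|,\dots,|h_m(x)|)$, arranged in increasing order, is lexicographically largest over $X^*$.

**Theorem 1** [order implies convergence] *Let problem (1) be faithfully convex, and let $(x^k,u^k)$ be a bounded order-preserving trajectory. Then*

*(a) $G(u^k)$ is nondecreasing and tends to $F^*$, and every accumulation point of $\{u^k\}$ is optimal;*

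*(b) the centroid of $X^*$ is unique, and $x^k$ converges to it.*

The proof is in Appendix A. Its main difficulty is that weights tending to zero become invisible to $G$, yet still determine $x^k$. We sort the weights and consider, for each $j$, the weighted mean of the residuals from rank $j$ onward. Once the preceding ranks have settled, Chebyshev's sum inequality makes this mean asymptotically monotone. The argument tolerates terms exchanging ranks infinitely often, and weights changing by unbounded factors in one step.

**Proposition 2** [boundedness] *Let a trajectory satisfy (O1). Suppose there is a point $\hat x$ with $h_i(\hat x)<0$ whenever $\beta_i=\infty$. Then $\{u^k\}$ is bounded. The sequence $\{x^k\}$ is also bounded in each of these cases:*

*(a) $L(\cdot,u)$ is coercive for every $u$ in the closed box, as when $f$ is strongly convex;*

*(b) $f$ is convex quadratic or affine, and all $h_i$ are affine;*

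*(c) the problem is the truss design problem (12) below.*

The proof is in Appendix B. Combining these results gives the following.

**Corollary 1** *Consider a strictly feasible linear or convex quadratic program with affine inequality constraints and a nonempty bounded solution set. Apply (7) with $\inf c_k>0$, and suppose that either $\sup c_k<\infty$ or (8) holds. Then the primal iterates converge to the centroid, and the dual values converge to the optimum.*

The next result shows that (O2) cannot be relaxed by any fixed factor. It concerns exponential smoothing of $\max(0,t)$,

$$\varphi(t;\mu,c)=c^{-1}\log(1-\mu+\mu e^{ct}),$$

with a parameter $c_{ik}$ for term $i$ at iteration $k$.

**Theorem 2** [failure without order] *For every $\kappa>1$ there are a problem $\min_{x\in\mathbb R}\sum_{i=1}^4\max[0,h_i(x)]$ with affine $h_i$, starting multipliers, and parameters $c_{ik}\in[1/\kappa,\kappa]$ with the following property. The iterates $x^k$ alternate between two non-optimal points, and $u^k$ converges to a non-optimal point.*

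**Proof.** For $0<\eta<1$ put

$$h_1=\tfrac\eta2(\eta x-1),\quad h_2=\tfrac\eta2(-\eta x-1),\quad h_3=\eta+x,\quad h_4=\eta-x.$$

Then $F^*=2\eta$, $X^*=[-\eta,\eta]$ and $F(\pm1)=1+\eta$. For small $\delta>0$ define $x^k=(-1)^k$ and

$$u_3^k=\delta^2e^{-\eta k+(-1)^k/2},\qquad u_4^k=\delta^2e^{-\eta k-(-1)^k/2},$$

$$u_1^k=\delta e^{-\eta k/2}+2\eta^{-2}u_4^k,\qquad u_2^k=\delta e^{-\eta k/2}+2\eta^{-2}u_3^k.$$

Set $c_{ik}=[\ell_i(u_i^k)-\ell_i(u_i^{k-1})]/h_i(x^k)$. As $\delta\to0$, these numbers approach values among $1/(1\pm\eta)$ and $(1\mp\eta)/(1\pm\eta)$, uniformly in $k$. Choosing first $\eta$ and then $\delta$ small places them all in $[1/\kappa,\kappa]$.

By construction, $u_i^k=\varphi'(h_i(x^k);u_i^{k-1},c_{ik})$ and $\sum_iu_i^kh_i'=0$. Thus $x^k$ is the unique minimizer of the strictly convex function in (2). Finally, $u^k\to0$ and $G(0)=0<F^*$. □

In contrast, parameters $c_{ik}$ that tend to $1$ do give convergence on faithfully convex problems with bounded trajectories. The proof of Proposition 1(a) applies to them unchanged.

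## 4 The Quadratic-Logarithmic Method with Safeguards

In this section all $\beta_i$ are finite. The smoothing function of [20] is given by $\varphi(0;\mu)=0$ and, omitting the index $i$,

$$\varphi'(t;\mu)=\begin{cases}\alpha-\dfrac{(\mu-\alpha)^2}{4ct},& t<\dfrac{\alpha-\mu}{2c},\\[2mm] \mu+ct,&\dfrac{\alpha-\mu}{2c}\le t\le\dfrac{\beta-\mu}{2c},\\[2mm] \beta-\dfrac{(\beta-\mu)^2}{4ct},& t>\dfrac{\beta-\mu}{2c}.\end{cases}\tag{9}$$

If $c$ is replaced by $c(\mu-\alpha)(\beta-\mu)/(\beta-\alpha)$, then (6) holds with $w(t)=w_{\rm ql}(ct)$, so Proposition 1(b) applies.

The implementation in [20] instead keeps (9) and bounds the relative changes. Fix $c>0$ and $0<\gamma_1<1<\gamma_2$, and put $M(x,u)=f(x)+\sum_i\varphi(h_i(x);u_i)$. Starting from $u^0$ inside the box, we consider the following iteration.

1. Compute $x^{k+1}\in\arg\min_xM(x,u^k)$ and $\lambda_i^k=\varphi'(h_i(x^{k+1});u_i^k)$.
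2. Let $u_i^{k+1}$ be the number $u$ nearest to $\lambda_i^k$ that satisfies

$$\gamma_1\le\frac{u-\alpha_i}{u_i^k-\alpha_i}\le\gamma_2,\qquad \gamma_1\le\frac{\beta_i-u}{\beta_i-u_i^k}\le\gamma_2.\tag{10}$$

In [20] the parameter $c$ is constant after finitely many iterations, so fixing it loses nothing. We omit the additional small positive floor on the weights used there.

**Theorem 3** [convergence with safeguards] *Let all $\beta_i$ be finite. The iteration above is well defined and bounded, and*

*(a) all accumulation points of $\{x^k\}$ and of $\{u^k\}$ are optimal;*

*(b) if (1) is faithfully convex, then $x^k$ converges. Let $N$ be the set of $i$ for which $h_i$ does not vanish identically on $X^*$. There are $\zeta_i>0$ such that $y_i^k=\zeta_i\gamma_1^k$ for $i\in N$ and all large $k$. The limit of $x^k$ is the unique maximizer over $X^*$ of*

$$\sum_{i\in N}\zeta_i^2\log|h_i(x)|.\tag{11}$$

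The proof is in Appendix C. The safeguard eventually freezes the ratios of the weights in $N$, and these ratios select the limit.

## 5 Example: Truss Topology Design

The formulation of [3], solved numerically in [20], is

$$\min_{x,\nu}\ \nu v-g^Tx+\sum_i\max[\alpha_ih_i,\beta_ih_i],\qquad h_i(x,\nu)=\tfrac12x^TA_ix-\nu .\tag{12}$$

Here $g$ is the load, $v$ is the total volume, $A_i\succeq0$, and $0\le\alpha_i<\beta_i<\infty$ bound the volume of bar $i$.

Suppose that $\sum A_i\succ0$ and $\sum\alpha_i<v<\sum\beta_i$. Choose $u',u''$ inside the box with $\sum u_i'<v<\sum u_i''$. The objective is at least $\max[L(\cdot,u'),L(\cdot,u'')]$, which is coercive, so the solution set is nonempty and bounded.

The data are quadratic. Hence the displacements $x^k$ converge under every method of Proposition 1 and under the safeguarded method of Section 4. This includes zero lower bounds on the bar volumes, where the optimal displacements need not be unique.

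## 6 Conclusions

On faithfully convex problems with a nonempty bounded solution set, every bounded order-preserving trajectory converges in $x$ to the centroid. The limit does not depend on the smoothing function, its parameter or the starting multipliers. The safeguarded quadratic-logarithmic method converges to a weighted analytic center instead.

These results assume exact inner minimization. They do not give a rate for $x^k$, or convergence of the whole multiplier sequence when the optimal multiplier is not unique.

## Appendix A. Proof of Theorem 1

We use two facts.

**(C1)** A finite convex function that is constant on one line with direction $d$ is constant on every line with that direction [15, Corollary 8.6.1]. We then call it *invariant* along $d$. Such directions form a subspace.

**(C2)** If a sum of functions, each convex on a segment, is constant on that segment, then each summand is affine there. For nonzero multiples of faithfully convex functions, this extends to the whole line.

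**Lemma 1** *Under (O1), $G(u^k)$ is nondecreasing for $k\ge1$. If the trajectory is bounded, then*

$$(u_i^{k+1}-u_i^k)h_i(x^{k+1})\to0,\qquad L(x^{k+1},u^k)-L(x^k,u^k)\to0.$$

**Proof.** By (3),

$$G(u^k)\le L(x^{k+1},u^k)=G(u^{k+1})-\sum_i(u_i^{k+1}-u_i^k)h_i(x^{k+1}),$$

and every summand is nonnegative. On a bounded trajectory, $G(u^k)=L(x^k,u^k)$ is bounded and therefore converges. □

For the rest of this appendix assume the hypotheses of Theorem 1. Put $h_0\equiv0$ and $\varepsilon_0^k=1$, and let $y_0^k$ be a constant larger than all other weights. Give the indices *ranks* $0,\dots,m$ by decreasing weight, breaking ties by index.

A subsequence is *regular* if, along it, $(x^k,u^k)\to(x,u)$, the signs $\varepsilon_i$ and the ranking are constant, and all ratios $y_i^k/y_j^k$ converge in $[0,\infty]$. Then $x$ minimizes $L(\cdot,u)$, and the residuals tend to $t_i=\varepsilon_ih_i(x)$.

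Write $i\succeq j$ if $\lim y_i^k/y_j^k>0$, and $i\succ j$ if this limit is infinite. The indices split into *classes* $I_0\succ I_1\succ\cdots$ of mutually comparable weights. Each class occupies an interval of ranks. The class $I_0$ consists of $0$ and the indices with $\alpha_i<u_i<\beta_i$. The ordered classes and the signs form the *type* of the subsequence. There are finitely many types.

A *step* is a subsequence $K$ such that both $K$ and $K+1$ are regular. We call the objects attached to $K$ *old*, and those attached to $K+1$ *new*. New objects carry the superscript $+$. Every subsequence has a refinement that is the old half of a step, and one that is the new half of a step. By (O2), on any step,

$$\text{if }t_i^+>t_j^+,\text{ then}\quad i\succeq j\Rightarrow i\succeq^+j\quad\text{and}\quad i\succ j\Rightarrow i\succ^+j.\tag{13}$$

**Lemma 2** *On every step, $x^+$ minimizes $L(\cdot,u)$, and $t_i^+=\varepsilon_ih_i(x^+)$ for all $i$. Moreover, $t_i=t_i^+=0$ for $i\in I_0$.*

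**Proof.** The first claim follows from Lemma 1.

Suppose $h_i(x^+)\ne0$. Lemma 1 gives $u_i^+=u_i$. If this number were interior, then $r_i^{k+1}\to1$, contrary to (O2) for the indices $i$ and $0$. So it is an endpoint. Hence $\varepsilon_i^+=\varepsilon_i$ and $i\notin I_0\cup I_0^+$.

This proves the formula for $t_i^+$ and shows that $t^+=0$ on $I_0\cup I_0^+$. Refining $K$ to the new half of another step gives $t=0$ on $I_0$. □

For a regular subsequence put $f_0=f+\sum_{i\notin I_0}u_ih_i$, and define

$$X_0=\arg\min\{f_0(z):h_i(z)=0,\ i\in I_0\},\qquad X_l=\arg\min_{z\in X_{l-1}}\ \max_{i\in I_l}\varepsilon_ih_i(z).$$

Let $\omega_l$ be the minimum value defining $X_l$, when it is attained. These objects depend only on the type. Thus $0$ and the numbers $\omega_l$ of all types form a *finite* set $\Omega$.

Let $T_l$ be the subspace of directions along which $f_0$ and all $h_i$ with $i\in I_0\cup\dots\cup I_l$ are invariant.

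**Lemma 3** [nested minimization] *Suppose that, on a regular subsequence, $t$ is constant on each of $I_0,\dots,I_l$. Then*

*(a) $X_l=x+T_l$, and if $l\ge1$, the value of $t$ on $I_l$ is $\omega_l$;*

*(b) if $I_{l+1}$ exists, then $x$ minimizes $\sum_{i\in I_{l+1}}q_i\varepsilon_ih_i$ over $X_l$, where $q_i=\lim y_i^k/\sum_{j\in I_{l+1}}y_j^k>0$.*

**Proof.** We first show that (a) implies (b). For $i\notin I_0$ we have $u_i^k=u_i+\varepsilon_iy_i^k$. Hence, for $d\in T_l$,

$$0\le L(x^k+d,u^k)-L(x^k,u^k)=\sum_{i\notin I_0\cup\dots\cup I_l}y_i^k\varepsilon_i[h_i(x^k+d)-h_i(x^k)].$$

Divide by $\sum_{j\in I_{l+1}}y_j^k$ and pass to the limit.

We prove (a) by induction. On the feasible set defining $X_0$ we have $f_0=L(\cdot,u)$. So $x\in X_0$, and $x+T_0\subset X_0$.

Conversely, if $z\in X_0$, then $L(\cdot,u)$ is constant on $[x,z]$. For $i\in I_0$, either $h_i$ is affine or $u_i>0$. By (C2), $f_0$ and these $h_i$ are affine on the line through $x$ and $z$. Each takes equal values at the two points, so $z-x\in T_0$ by (C1).

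The functions $\varepsilon_ih_i$ with $i\notin I_0$ are convex on $X_0$. Indeed, if $\varepsilon_i=-1$ and $h_i$ is not affine, then $h_i$ enters $f_0$ with coefficient $\beta_i>0$. Since $f_0$ is constant on $X_0$, $h_i$ is affine there.

Now let $l\ge1$, and let $\tau$ be the value of $t$ on $I_l$. Suppose $z\in X_{l-1}$ satisfies $\varepsilon_ih_i(z)\le\tau$ for all $i\in I_l$. By (b) for $l-1$, all these inequalities are equalities, and $\sum_{i\in I_l}q_i\varepsilon_ih_i$ is constant on $[x,z]$. Then (C2) and (C1) give $z-x\in T_l$. Hence $\omega_l=\tau$ and $X_l=x+T_l$. □

**Lemma 4** [convergence rank by rank] *There are numbers $0=\theta_0\ge\theta_1\ge\dots\ge\theta_m$ such that, on every step and for every $j$,*

$$t_i=t_i^+=\theta_j\quad\text{for all }i\text{ in the old class containing rank }j.\tag{14}$$

**Proof.** Lemma 2 gives the case $j=0$. Assume the assertion for ranks $0,\dots,j-1$, and put $\theta=\theta_{j-1}$. By refinement, on any regular subsequence the class containing a rank $s<j$ has residual $\theta_s$. In particular this holds for the new classes of a step.

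Define

$$V^k=\sum_{\operatorname{rank}(i)\ge j}y_i^kt_i^k\Big/\sum_{\operatorname{rank}(i)\ge j}y_i^k .$$

Fix a step and use the following notation:

- $A$ and $A^+$ are the old and new sets of indices of rank less than $j$;
- $I$ and $I^+$ are the old and new classes containing rank $j$;
- $H$ is the union of the old classes that meet $A$.

The old and new limits of $V^k$ are $V=\sum q_it_i$ and $V^+=\sum q_i^+t_i^+$. Here $q$ and $q^+$ are the limiting normalized weights, with supports $I\setminus A$ and $I^+\setminus A^+$. We claim that

$$V^+\ge V,\qquad\text{and}\qquad V^+=V\ \Rightarrow\ t_i^+=V\ \text{ for all }i\in I\cup I^+.\tag{15}$$

If $I^+$ meets $A^+$, then $t^+$ is already constant on $I^+$ by induction. So in the equality case it suffices to consider $I$ and the support of $q^+$.

First we show that

$$\sum_iq_it_i^+\ge V.\tag{16}$$

If $H\ne A$, then $I$ contains rank $j-1$. Thus $t=t^+=\theta$ on $I$, and (16) is an equality.

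If $H=A$, write $A=I_0\cup\dots\cup I_l$ and $I=I_{l+1}$. Lemma 2 gives $x^+\in X_0$. Since $\varepsilon_ih_i(x^+)=t_i^+=t_i$ on $A$, Lemma 3(a) gives successively $x^+\in X_1,\dots,X_l$. Then (16) follows from Lemma 3(b).

Since $A\subset H$ and $|A|=|A^+|$, there are two cases.

*Case 1: $H=A=A^+$.* The old and new weights are normalized over the same index set. By (O2), there is $\delta>0$ such that

$$q_a^+q_b\ge(1+\delta)q_b^+q_a\qquad\text{whenever }a,b\notin A\text{ and }t_a^+>t_b^+ .$$

Therefore

$$V^+-\sum_iq_it_i^+=\sum_{a,b\notin A:\ t_a^+>t_b^+}(q_a^+q_b-q_b^+q_a)(t_a^+-t_b^+)\ge0.$$

Equality forces $q_a^+q_b=q_b^+q_a=0$ for each of these pairs. In that event $t^+$ is constant on the union of the supports of $q$ and $q^+$. Together with (16), this proves (15).

*Case 2: some $a\in H$ lies outside $A^+$.* By induction, $t^+\ge\theta$ on $H$. If $t_b^+<\theta$, then $b\notin H$, so $a\succ b$. By (13), $a\succ^+b$. Since $a$ has new rank at least $j$, it follows that $b\notin I^+$. Thus

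$$t^+\ge\theta\quad\text{on }I^+.\tag{17}$$

We next show that

$$t^+\le\theta\quad\text{on }I.\tag{18}$$

This was seen above when $H\ne A$, so let $H=A$. Let $s\le j-1$ be the number of values among $\theta_0,\dots,\theta_{j-1}$ that exceed $\theta$. Let $B$ and $B^+$ be the old and new sets of indices of rank less than $s$. We have the implication

$$t_e^+>\theta=t_d^+,\quad d\in A^+,\quad e\succeq d\qquad\Longrightarrow\qquad e\in B^+.\tag{19}$$

Indeed, (13) gives $e\succeq^+d$, so the new class of $e$ meets $A^+$. Its residual exceeds $\theta$, so it contains a rank less than $s$ but does not contain rank $s$. It therefore lies in $B^+$.

Let $d$ be the index of new rank $j-1$. Then $t_d^+=\theta$, whereas $t^+>\theta$ on $B$. So $d\notin B$, and $e\succeq d$ for every $e\in B$. By (19), $B\subset B^+$, and hence $B=B^+$.

Now choose $b\in A^+\setminus A$. It lies outside $B^+$, so $t_b^+=\theta$. Every $i\in I$ satisfies $i\succeq b$ and $i\notin B^+$. Thus (19) gives (18).

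Combining (16)–(18) gives $V\le\theta\le V^+$. If $V=V^+$, then $t^+=\theta$ on $I$ and on the support of $q^+$. This proves (15) in Case 2.

*Convergence of $V^k$.* If $V^+=V$ on a step, then $t^+$ is constant on every new class up to and including $I^+$. By Lemmas 2 and 3, $V\in\Omega$.

Suppose the bounded sequence $V^k$ does not converge. Choose $\xi\notin\Omega$ strictly between its lower and upper limits. Infinitely many $k$ satisfy $V^k\ge\xi>V^{k+1}$. Refining them to a step gives

$$V\ge\xi\ge V^+\ge V.$$

Hence $\xi=V=V^+\in\Omega$, a contradiction.

Put $\theta_j=\lim V^k$. By (15), $t^+=\theta_j$ on $I\cup I^+$ on every step. Refining the old half to the new half of another step gives $t=\theta_j$ on $I$. This proves (14).

*The inequality $\theta_j\le\theta$.* Suppose $\theta_j>\theta$. Case 2 gives $V\le\theta$, so every step is in Case 1. Let $\sigma_k$ be the ratio of the weight of rank $j$ to the weight of rank $j-1$. Since $H=A$ on every step, $\sigma_k\to0$. We can therefore choose a step along which $\sigma_{k+1}<\sigma_k$.

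Let $i$ and $d$ have old ranks $j$ and $j-1$. Then $t_i^+=\theta_j>\theta=t_d^+$, while $i\notin A^+$ and $d\in A^+$. By (O2), for large $k$ in this step,

$$\sigma_{k+1}\ge y_i^{k+1}/y_d^{k+1}>y_i^k/y_d^k=\sigma_k,$$

a contradiction. □

**Proof of Theorem 1** Take any regular subsequence. By Lemma 4, $t_i\le0$ for all $i$, with equality on $I_0$. Thus $h_i(x)\le0$ if $u_i=\alpha_i$, $h_i(x)\ge0$ if $u_i=\beta_i$, and $h_i(x)=0$ otherwise. Consequently $F(x)=L(x,u)=G(u)$, and both $x$ and $u$ are optimal. With Lemma 1, this proves (a).

Let $z\in X^*$ with $z\ne x$. Equality holds throughout $F^*=G(u)\le L(z,u)\le F(z)$. Hence $z\in X_0$, and $\varepsilon_ih_i(z)=-|h_i(z)|$ for all $i$.

Along the last subspace $T_l$, the function $f$ and all $h_i$ are invariant. Since $X^*$ is bounded, that subspace is $\{0\}$. By Lemma 3 there is therefore a first $l\ge1$ with $z\notin X_l$.

On the classes preceding $I_l$ we have $|h_i(z)|=|h_i(x)|$. For some $i\in I_l$ we have $|h_i(z)|<-\omega_l$. Since the $\theta_j$ are nonincreasing, $|h_i(x)|\ge-\omega_l$ on $I_l$ and on all later classes. So the sorted vector of $z$ is lexicographically smaller than that of $x$.

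Thus $x$ is the unique centroid. Every accumulation point of $\{x^k\}$ is the limit of a regular subsequence, which proves (b). □

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1** Property (O1) is immediate, so Lemma 1 applies. It suffices to check (O2) along subsequences on which $x^k,u^{k-1},u^k$ converge and the signs are constant. Write $t_i=\lim t_i^k$.

(a) If $\beta_i=\infty$ or $i=0$, then $\log r_i^k=a_k(t_i^k)$. This and (5) settle the case where all $\beta_i$ are infinite.

Now let $\beta_i$ be finite. If $t_i\ne0$, Lemma 1 gives $u_i^k-u_i^{k-1}\to0$, while (5) keeps the increment of $\ell_i$ away from zero. So both multipliers tend to the same endpoint. Since $a_k$ is odd, $\log r_i^k=a_k(t_i^k)+o(1)$.

If $t_i=0$, we use $|\log r_i^k|\le a_k(|t_i^k|)$. This holds because $\log y_i$ is a 1-Lipschitz function of $\ell_i$.

In either case, for every $\eta>0$ and large $k$,

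$$a_k(t_i-\eta)-o(1)\le\log r_i^k\le a_k(t_i+\eta)+o(1).$$

If $t_i>t_j$, take $\eta=(t_i-t_j)/3$ and apply (5).

(b) If $u_i^{k-1}$ has an interior limit, Lemma 1 and the strict monotonicity of $\varphi_i'$ give $t_i=0$ and $r_i^k\to1=w(0)$. Otherwise (6) gives $r_i^k\to w(t_i)$. Since $w$ is positive and strictly increasing, (O2) follows. □

**Proof of Proposition 2** By Lemma 1, $L(\hat x,u^k)\ge G(u^k)\ge G(u^1)$. This bounds $\{u^k\}$.

(a) Suppose $u^k\to u$ along a subsequence. On some sphere centered at $0$, $L(\cdot,u)$ exceeds $L(0,u)$. The same holds for $u^k$ when $k$ is large. By convexity, $x^k$ then lies inside the sphere. So no subsequence of $\{x^k\}$ tends to infinity.

For the remaining cases we use the scaled pseudoinverse bound [17]: if $C$ has full column rank, then

$$\sup\{\|(C^TDC)^{-1}C^TD\|:\ D\text{ positive diagonal}\}<\infty.\tag{20}$$

(b) Write $f(x)=\frac12x^TQx+a^Tx$ and $h(x)=Bx-b$. Let the columns of $Z$ form a basis of $\ker Q$. Since $Qx^k=-a-B^Tu^k$ is bounded, we can write $x^k=z^k+Z\tau^k$ with $z^k$ bounded.

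The matrix $C=BZ$ has full column rank. Otherwise $F$ would be affine, hence constant, on a line through a solution.

Stationarity gives $C^T(u^k-u^{k-1})=0$ for $k\ge2$. By (O1), $u^k-u^{k-1}=D_kh(x^k)$ for a positive diagonal matrix $D_k$. Hence

$$\tau^k=-(C^TD_kC)^{-1}C^TD_k(Bz^k-b),$$

which is bounded by (20).

(c) Factor each $A_i$ into rank-one terms. Then $\sum_iu_i^kA_i=C^TD_kC$, where $C$ is fixed and $D_k$ is diagonal with entries among the $u_i^k$. As in (b), $C$ has full column rank. Stationarity gives

$$C^TD_kCx^k=g,\qquad\sum_iu_i^k=v,\qquad (Cx^k)^TD_kCx^k=-2G(u^k)\le-2G(u^1).$$

By the last inequality, the rows of $C$ whose weight is below $\eta$ contribute $O(\sqrt\eta)$ to the first equation, uniformly in $k$. Thus $g$ is within $O(\sqrt\eta)$ of the span of the other rows. There are finitely many such spans, so for a small fixed $\eta$ the vector $g$ lies in that span.

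We can therefore write $g=C^Tp^k$, where $p^k$ comes from a finite set and is supported on rows of weight at least $\eta$. Then

$$x^k=(C^TD_kC)^{-1}C^TD_k(D_k^{-1}p^k)$$

is bounded by (20).

Finally, $\sum_i(u_i^k-u_i^{k-1})=0$ for $k\ge2$. By (O1), $\nu^k$ lies between the smallest and the largest of the numbers $\frac12(x^k)^TA_ix^k$. □

## Appendix C. Proof of Theorem 3

Formula (9) extends continuously to $\alpha\le\mu\le\beta$. It is nondecreasing in both $t$ and $\mu$, and is $c$-Lipschitz in $t$.

*Boundedness.* Let $F_\eta$ be the function (1) with coefficients $\alpha_i+\eta$ and $\beta_i-\eta$. It is convex and tends to $F$ locally uniformly as $\eta\to0$. Since $X^*$ is bounded, $F_\eta$ is coercive for a small $\eta>0$.

By (9), $F_\eta-\text{const}\le M(\cdot,u)\le F$, uniformly in $u$. So the inner minimizers exist and are bounded.

*Part (a).* Let $\psi(\lambda,\mu)=\sup_t\{\lambda t-\varphi(t;\mu)\}$. Then

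$$\psi(\lambda,\mu)=\int_\mu^\lambda\tau(s;\mu)\,ds,$$

where $\tau(\cdot;\mu)$ is the inverse of $\varphi'(\cdot;\mu)$. This inverse is nonincreasing in $\mu$, and $|\tau(s;\mu)|\ge|s-\mu|/c$. Hence, for $\mu'$ between $\mu$ and $\lambda$,

$$\psi(\lambda,\mu)-\psi(\lambda,\mu')\ge\int_\mu^{\mu'}\tau(s;\mu)\,ds\ge\frac{(\mu'-\mu)^2}{2c}.\tag{21}$$

Put $\Gamma_k=\min_xM(x,u^k)\le F^*$. Since $x^{k+1}$ minimizes $L(\cdot,\lambda^k)$, the Fenchel equality and inequality give

$$\Gamma_k=G(\lambda^k)-\sum_i\psi(\lambda_i^k,u_i^k),\qquad \Gamma_{k+1}\ge G(\lambda^k)-\sum_i\psi(\lambda_i^k,u_i^{k+1}).$$

Each $u_i^{k+1}$ lies between $u_i^k$ and $\lambda_i^k$. By (21), $\Gamma_{k+1}-\Gamma_k\ge\|u^{k+1}-u^k\|^2/(2c)$. Thus $u^{k+1}-u^k\to0$.

Let $(x,u,\lambda)$ be an accumulation point of $(x^{k+1},u^k,\lambda^k)$. Then $x$ minimizes $L(\cdot,\lambda)$, and $\lambda_i=\varphi'(h_i(x);u_i)$. If $u_i$ is interior, (10) permits moves of a fixed positive length. Since the moves tend to zero, $\lambda_i=u_i$ and $h_i(x)=0$.

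Consider two such triples whose points $u,u'$ lie in the relative interior of the same face of the box. Minimality of $x$ and $x'$ gives

$$\sum_i(\lambda_i-\lambda_i')(h_i(x)-h_i(x'))\le0.$$

Interior coordinates contribute zero. In each other coordinate $u_i=u_i'$, so the summand is nonnegative and vanishes only if $\lambda_i=\lambda_i'$. Hence $\lambda-u$ is determined by the face.

It follows that $\lambda^k-u^k$ has finitely many accumulation points. Its consecutive differences tend to zero, because consecutive limiting triples have the same $u$. Therefore it converges, say to $e$.

If $e_i>0$, then $u_i^k$ is eventually increasing, with a limit in $(\alpha_i,\beta_i-e_i]$. That limit is interior, which forces $e_i=0$, a contradiction. The case $e_i<0$ is symmetric.

So $\lambda=u$ at every accumulation point. By (9), this gives $F(x)=L(x,u)=G(u)$, proving (a).

*Part (b).* For $i\in N$, complementarity forces all optimal multipliers to have the same endpoint $\bar u_i$ as their $i$th coordinate. Hence $u_i^k\to\bar u_i$.

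Put $s_i=-h_i$ if $\bar u_i=\alpha_i$, and $s_i=h_i$ if $\bar u_i=\beta_i$. Then $s_i=|h_i|$ on $X^*$.

The function $f_0=f+\sum_{i\in N}\bar u_ih_i$ equals $F^*$ on $X^*$. By (C1) and (C2), $f_0$ and the $h_i$ with $i\notin N$ are invariant along all differences of solutions. Each $s_i$ is concave on $X^*$, by the argument in Lemma 3. Averaging gives a solution $\hat z$ with $s_i(\hat z)>0$ for all $i\in N$.

For $z\in X^*$ put $z^k=x^{k+1}+z-P(x^{k+1})$, where $P$ is the projection onto $X^*$. By (a), $z^k\to z$. Let $p_i^k=|\lambda_i^k-\bar u_i|$. For large $k$,

$$\sum_{i\in N}p_i^ks_i(z^k)\le\sum_{i\in N}p_i^ks_i(x^{k+1})\le\frac1{4c}\sum_{i\in N}(y_i^k)^2.\tag{22}$$

The first inequality is $L(x^{k+1},\lambda^k)\le L(z^k,\lambda^k)$. The second holds term by term by (9): the product $ps$ is negative for $s<0$, equals $(y-cs)s$ for $0\le s\le y/(2c)$, and equals $y^2/(4c)$ for larger $s$.

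Suppose $N\neq\emptyset$, and put $Y_k=\max_{i\in N}y_i^k\to0$. Taking $z=\hat z$ in (22) gives $p_i^k=O(Y_k^2)$. For large $k$, (10) implies

$$\gamma_1y_i^k\le y_i^{k+1}\le\max(\gamma_1y_i^k,\ p_i^k).$$

Thus $Y_{k+1}\le\gamma_1Y_k$ eventually, and so $p_i^k=O(\gamma_1^{2k})$. On the other hand, $y_i^k$ is at least a positive multiple of $\gamma_1^k$. Hence $p_i^k/y_i^k\to0$.

For all large $k$ we therefore have

$$y_i^k=\zeta_i\gamma_1^k,\qquad p_i^k=\frac{(y_i^k)^2}{4c\,s_i(x^{k+1})}$$

for some constants $\zeta_i>0$. Now (22) becomes

$$\sum_{i\in N}\zeta_i^2\frac{s_i(z^k)}{s_i(x^{k+1})}\le\sum_{i\in N}\zeta_i^2 .$$

The choice $z=\hat z$ bounds $s_i(x^{k+1})$ away from zero. Consequently, every accumulation point $x$ and every $z\in X^*$ satisfy

$$\sum_{i\in N}\zeta_i^2\Big(\frac{s_i(z)}{s_i(x)}-1\Big)\le0.$$

This also holds trivially when $N=\emptyset$.

Since $\log a\le a-1$, with equality only at $a=1$, the point $x$ maximizes (11), and every maximizer $z$ has $s_i(z)=s_i(x)$ for all $i\in N$. The maximizers thus form a convex set on which $f$ and all $h_i$ are constant. By faithful convexity and the boundedness of $X^*$, this set is a single point. □
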